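# The optimal worst-case F1 guarantee of adaptive label thresholding with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive label thresholding learns label scores and a threshold together by minimizing a convex loss, but its regret bounds concern only that loss. This paper determines how much instance-wise F1 score such a method can guarantee. The guarantee is a fraction of the Bayes-optimal score, taken in the worst case over distributions on nonempty subsets of $L$ labels and over near-minimizers of the loss. Over all convex losses, with any number of outputs, and all thresholds that depend continuously on the outputs, the best guarantee is $(4+o(1))/\sqrt L$. If an arbitrary gate may choose among $m$ such thresholding rules, the best guarantee is $\Theta(L^{-1/(2m)})$. It equals $(4+o(1))L^{-1/(2m)}$ whenever $L^{1/(2m)}\to\infty$, and for the Jaccard index the constant is $2$. Hence $\Omega(\log L)$ rules are necessary for any constant fraction, and $O(\log L)$ suffice for the fraction $1/4$. The impossibility proof is topological, and the limit is attained by one score vector with $m$ constant thresholds. We also give an online algorithm that reaches the optimal order on streams with stochastic labels, up to its approximation error.

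## 1. Introduction

A photograph may show several objects, and a document may cover several topics. A classifier for such data must return a set of labels. It usually does so by scoring every label and keeping those whose scores exceed a threshold.

There are many ways to choose the threshold. It may be fixed, regressed on the scores [2], or learned as the score of an artificial label [3]. One may instead predict the number of relevant labels [4], or cut the sorted scores at their largest gap [5]. In the adaptive label thresholding (ALT) framework of Zhai, Tang and Wang [1], the scores and the threshold enter a single convex loss and are learned together online. Their first-order algorithm FALT has $O(\sqrt T)$ regret in that loss over $T$ rounds.

The user of such a method cares about the predicted sets, and a regret bound in a surrogate loss need not say anything about them. One might hope to close this gap with a better loss, a more flexible threshold, or additional outputs that model label dependence. Earlier negative results exclude particular losses, particular scores, or exact consistency with few outputs. They do not say how well thresholding can do.

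We answer this question for the instance-wise F1 score and the Jaccard index. We call a score vector together with a continuous threshold a *head*, and we allow a gate to choose among $m$ heads. ALT is a case of $m=1$. Guarantees are fractions of the Bayes-optimal score. They are required for every distribution on nonempty label sets and for all sufficiently good near-minimizers of the loss. With $\lambda=L^{1/(2m)}$, our contributions are as follows.

1. No convex loss with $m$ heads guarantees more than $8/\lambda$ for F1, or more than $(4+o(1))/\lambda$ as $\lambda\to\infty$. This holds for any number of outputs, even if the gate knows the label distribution (Theorem 1).

2. Some convex loss guarantees $4/(\lambda+17)$, using auxiliary outputs, one score vector and $m$ constant thresholds (Theorem 2). This determines the optimal guarantee, including its leading constant as $\lambda\to\infty$. For the Jaccard index the constant is $2$ instead of $4$.

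3. The loss of FALT guarantees at most $8/L$. An explicit loss on the same $L+1$ outputs guarantees $2\sqrt L/(L+1)$, which is asymptotically half of the optimum (Theorem 3).

4. For $\lambda\ge2$ and stochastic labels, an online algorithm with $m$ heads earns the fraction $1/\lambda$ of the Bayes-optimal F1 score, up to an approximation error and a term that vanishes with $T$ (Theorem 4).

Thus a continuously varying threshold, however it is learned, guarantees only a fraction of order $1/\sqrt L$. The guarantee improves polynomially when the classifier may make a discrete choice among thresholds.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the optimal guarantee. Section 5 gives the online algorithm, and Section 6 concludes. All proofs are in the appendices.

## 2. Related work

**Online multi-label learning.** The guarantees in [1] concern a hinge loss that separates the labels from a learned threshold. Online methods for the F-measure [6, 7] aggregate counts over an i.i.d. stream before computing the metric. We study the instance-wise score, which is computed on each example and then averaged. It differs from micro-F1, from macro-F1, and from the harmonic mean of average precision and recall reported in [1].

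**Consistency for F1 and Jaccard.** The Bayes-optimal F1 prediction can be computed from about $L^2$ statistics by comparing one candidate of each cardinality [8, 9]. We use the same statistics. Thresholding the label marginals is suboptimal [8, 9]. There is a calibrated convex loss with $L^2+1$ outputs [10], whose decoder ranks the labels separately for each cardinality. Zhang proved that exact calibration needs $\Theta(L^2)$ outputs for F1 [11] and exponentially many for Jaccard [12]. Those results count outputs and allow any decoder. Ours allow any number of outputs, count thresholds, and determine the approximation ratio.

For sign decoding, Finocchiaro, Frongillo and Nueve [13] showed that the Lovász hinge is inconsistent unless its set function is modular. Mao, Mohri and Zhong [14] state that a convex loss with one score per label and sign decoding is Bayes-consistent for every multi-label loss. For F1 and $L>64$, that statement is incompatible with Theorem 1.

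**Topological obstructions.** The closest work in method is that of Calauzènes, Usunier and Gallinari [15] and Calauzènes and Usunier [16] on ranking by sorting scores. They rule out exact calibration, in [16] through the connectedness of the sets of optimal rankings. Our argument for one head is a quantitative form of that idea. Connectedness is not enough for several heads, and we use a covering theorem [19]. Counting the continuous branches of a rule as a measure of its complexity goes back to Smale [17] and Farber [18].

## 3. Notation and problem setting

Let $L\ge2$ and $[L]=\{1,\dots,L\}$, and let $\mathbf 1_A$ be the indicator vector of $A\subseteq[L]$. True label sets belong to the family $\mathcal Y$ of nonempty subsets of $[L]$. Predictions may be empty. The two metrics are
$$F(A,Y)=\frac{2|A\cap Y|}{|A|+|Y|},\qquad J(A,Y)=\frac{|A\cap Y|}{|A\cup Y|}.$$
They satisfy $J\le F\le 2J$.

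Let $p$ be a distribution on $\mathcal Y$, regarded as the conditional distribution of the labels at one instance. Write $F_p(A)=\mathbb E_{Y\sim p}F(A,Y)$ and $F^*(p)=\max_AF_p(A)$, and similarly for $J$. For real $b>0$ define
$$q_i(b)=\mathbb E_{Y\sim p}\frac{2\cdot\mathbb 1[i\in Y]}{b+|Y|}.$$
We repeatedly use three facts, the first of them for nonempty $A$:
$$F_p(A)=\sum_{i\in A}q_i(|A|),\qquad q_i(b)\text{ is nonincreasing},\qquad b\,q_i(b)\text{ is nondecreasing}.\tag{1}$$

A model produces an output $u\in\mathbb R^n$, and a *decoder* turns it into a set $\hat Y(u)$. A *convex loss* is a function $\Psi:\mathbb R^n\times\mathcal Y\to[0,\infty)$ that is convex in $u$. Its risk and excess risk are
$$R_p(u)=\mathbb E_{Y\sim p}\Psi(u,Y),\qquad \mathcal E_p(u)=R_p(u)-\inf_{u'}R_p(u').$$

**Definition 1.** A loss and a decoder *guarantee $\alpha$ for $F$* if for every $p$ there is $\delta>0$ such that
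$$\mathcal E_p(u)<\delta\quad\Longrightarrow\quad F_p(\hat Y(u))\ge\alpha F^*(p).$$
Guarantees for $J$ are defined in the same way.

The case $\alpha=1$ is the usual notion of calibration [20].

## 4. The proposed approach

### 4.1. The framework of gated label thresholding

**Definition 2.** A *head* consists of a surjective affine score map $s:\mathbb R^n\to\mathbb R^L$, a continuous threshold $\theta:\mathbb R^n\to\mathbb R$, and a prediction $A(u)$ satisfying
$$\{i:s_i(u)>\theta(u)\}\subseteq A(u)\subseteq\{i:s_i(u)\ge\theta(u)\}.$$
An *$m$-head decoder* consists of $m$ heads and an arbitrary gate $g:\mathbb R^n\to[m]$. It predicts $\hat Y(u)=A_{g(u)}(u)$.

Surjectivity says that the loss is defined at every score vector. Different heads may share their scores.

One head covers ALT, where $u=(s,\theta)\in\mathbb R^{L+1}$. It also covers global thresholds, label-wise thresholds (absorbed into the scores), any continuous function of the scores, and top-$k$ prediction for a fixed $k$. Choosing among $m$ candidate cardinalities uses $m$ heads. The exact F1 decoder of [8] uses $L$ heads.

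Let $\alpha_F(L,m)$ and $\alpha_J(L,m)$ be the suprema of the guarantees over all $n$, all convex losses and all $m$-head decoders. Throughout,
$$\lambda=L^{1/(2m)}.$$

### 4.2. A limit for every convex loss

Consider one head and a mixture of the label sets $\{1\}$ and $[L]$. As the mixture moves from the first set to the second, a good prediction must grow from very small to very large. Convexity allows the near-minimizers to follow this movement continuously, so at some point the head predicts about $\sqrt L$ labels. Such a prediction is poor for both label sets.

A second head can be used while the first is crossing. To defeat $m$ heads we mix $m+1$ widely separated sizes, and find one mixture at which all heads fail together.

**Theorem 1.** *For $\lambda\ge8$ there is a number $\kappa=\kappa(L,m)\le4/\lambda$, with $\lambda\kappa\to2$ as $\lambda\to\infty$ uniformly in $m$, that has the following property. For every $n$, every convex loss and every $m$ heads, there are a distribution $p$ on at most $m+1$ label sets and outputs $u_1,u_2,\dots$ such that $\mathcal E_p(u_t)\to0$ and*
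$$F_p(A_j(u_t))\le2\kappa F^*(p),\qquad J_p(A_j(u_t))\le\kappa J^*(p)$$
*for all $t$ and all $j\in[m]$.*

**Remark 1.** After passing to a subsequence, $\sum_t\mathcal E_p(u_t)\le1$. Consider the stream with a constant instance and labels drawn i.i.d. from $p$. A learner that plays $u_t$ has expected cumulative regret at most $1$ in $\Psi$ against every fixed output, yet it earns at most $2\kappa F^*(p)$ per round. So no bound on the surrogate regret alone can certify more. Like other failures of calibration, this is a worst-case statement. It does not assert that a given optimizer visits these outputs, or that exact minimizers fail at typical distributions.

**Remark 2.** The proof also covers heads whose number of predicted labels is a continuous function of $u$ rounded to the nearest integer. Regressing the cardinality is therefore subject to the same limit as regressing the threshold.

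### 4.3. A convex loss that attains the limit

To attain the constant $4$, a head that is crossing between two sizes must collect F1 score from both. We arrange this by a rule under which every predicted label contributes a minimum amount. Set
$$\gamma=\frac4{\lambda+10},\qquad b_j=2\lambda^{2j-1}\quad(j\in[m]).$$
Up to a small slack, head $j$ predicts
$$\{i:\ b_j\,q_i(b_j)\ge\gamma F^*(p)\}.$$
These sets are nested by (1), so they are level sets of one score vector. We then build a convex loss whose minimizers produce this vector.

**Theorem 2.** *For all $L\ge2$ and $m\ge1$, there are a convex loss with at most $L+L(L+m)$ outputs and an $m$-head decoder that guarantee $4/(\lambda+17)$ for $F$ and $2/(\lambda+17)$ for $J$. The heads share one score vector and have the constant thresholds $\frac12,\frac32,\dots,m-\frac12$.*

Together, the two theorems give our main result.

**Corollary 1.** *For all $L\ge2$ and $m\ge1$,*
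$$\frac4{L^{1/(2m)}+17}\le\alpha_F(L,m)\le\frac8{L^{1/(2m)}}.$$
*As $L^{1/(2m)}\to\infty$, uniformly in $m$,*
$$\boxed{\ \alpha_F(L,m)=(4+o(1))\,L^{-1/(2m)},\qquad\alpha_J(L,m)=(2+o(1))\,L^{-1/(2m)}.\ }$$
*In particular, guaranteeing $\alpha>0$ for $F$ requires $m\ge\ln L/(2\ln(8/\alpha))$ heads.*

**Remark 3.** Theorem 1 allows separate scores, arbitrary continuous thresholds and a gate that knows $p$. Theorem 2 needs none of these. Once auxiliary outputs are available, the leading term thus depends only on the number of alternatives open to the gate. The loss in Theorem 2 is an existence construction. The next two results are explicit and lose only constant factors.

### 4.4. The case of one learned threshold

We return to ALT, which has $L+1$ outputs and predicts $\{i:d_i>0\}$, where $d_i=s_i-\theta$. The loss of FALT [1] is
$$\frac1{|Y|}\sum_{i\in Y}(1-d_i)_++\frac1{L-|Y|}\sum_{i\notin Y}(1+d_i)_+,\tag{2}$$
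with the second term omitted when $Y=[L]$.

Our replacement embeds the label sets as the vertices of a polytope, in the spirit of [21]. Let
$$e(A)=\frac{\mathbf 1_A}{\sqrt L+|A|},\qquad K=\operatorname{conv}\{e(A):A\subseteq[L]\},\qquad\theta_0=\frac1{2(\sqrt L+L)}.$$
With $v=d+\theta_0\mathbf 1_{[L]}$ and Euclidean distance, define
$$\Psi(d,Y)=1-\langle v,e(Y)\rangle+2\operatorname{dist}(v,K).\tag{3}$$

**Theorem 3.** *Let $L\ge3$ and use the ALT decoder. The loss (2) guarantees at most $8/L$ for $F$. The convex loss (3) guarantees $2\sqrt L/(L+1)$.*

## 5. Extension to online multi-label classification

At round $t$, the environment chooses an instance $x_t\in\mathbb R^D$ with $\|x_t\|\le1$ and a distribution $p_t$ on $\mathcal Y$. Both may depend on the past. The learner sees $x_t$, predicts $\hat Y_t$, and then receives $Y_t\sim p_t$.

The algorithm restricts the cardinality search of [8] to a geometric grid and learns the required statistics by online least squares. For $j\in[m]$ put
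$$k_j=\lceil\lambda^{2j-1}\rceil,\qquad\varphi^j(Y)=\frac{2\sqrt{k_j}}{k_j+|Y|}\mathbf 1_Y,$$
and let $\varphi=(\varphi^1,\dots,\varphi^m)\in\mathbb R^{mL}$.

> **Algorithm 1. Gated label thresholding**
>
> Set $W_1=0\in\mathbb R^{D\times mL}$ and $\eta=1/\sqrt T$. For $t=1,\dots,T$:
>
> 1. Compute $u_t=(u_t^1,\dots,u_t^m)=W_t^\top x_t$.
> 2. For each $j$, let $A_j$ consist of $k_j$ labels with the largest scores in $u_t^j$.
> 3. Predict the set $A_j$ that maximizes $\langle u_t^j,\mathbf 1_{A_j}\rangle/\sqrt{k_j}$.
> 4. Receive $Y_t$ and set $W_{t+1}=W_t-\eta\,x_t(u_t-\varphi(Y_t))^\top$.

This is an $m$-head decoder trained with the square loss.

**Theorem 4.** *Let $\lambda\ge2$ and $T\ge4$. For a fixed matrix $U\in\mathbb R^{D\times mL}$, define its approximation error*
$$\varepsilon(U)=\frac1T\sum_{t=1}^T\mathbb E\big\|U^\top x_t-\mathbb E_{Y\sim p_t}\varphi(Y)\big\|^2.$$
*For every $U$, Algorithm 1 satisfies*
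$$\frac1T\sum_{t=1}^T\mathbb EF(\hat Y_t,Y_t)\ge\frac1\lambda\cdot\frac1T\sum_{t=1}^T\mathbb EF^*(p_t)-3\sqrt{\frac{\|U\|_{\rm Fro}^2+8}{\sqrt T}+\varepsilon(U)}.$$

**Remark 4.** The fraction $1/\lambda$ is within a factor $8$ of $\alpha_F(L,m)$. For $L\ge4$ and $m=\lfloor\log_4L\rfloor$, it exceeds $1/4$. The error term depends on $L$ only through the comparator $U$ and its approximation error.

## 6. Conclusion

For distributions on nonempty label sets, convex losses with $m$ continuous thresholding heads can guarantee a fraction $\Theta(L^{-1/(2m)})$ of the optimal instance-wise F1 score, and no more. As $L^{1/(2m)}\to\infty$, the leading constant is $4$ for F1 and $2$ for Jaccard. A single learned threshold is therefore limited to order $1/\sqrt L$, while a choice among logarithmically many heads recovers a constant fraction.

Two questions remain open. We do not know whether the constant $4$ can be attained without auxiliary outputs. We also do not know the exact guarantee when $m$ is of order $\log L$ or larger.

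## Appendix A. Proof of Theorem 1

**Step 1: the distributions.** Fix $c\in\{1,m+1\}$ and put
$$\Lambda=(L/c)^{1/(2m)},\qquad\tau=\frac{m+1}{c\Lambda}.$$
Since $m+1\le2^m$, we have $\Lambda\ge\lambda/\sqrt2\ge\sqrt{32}$. We consider only choices of $c$ with $\tau<1$, and $c=m+1$ is always such a choice.

For $r=0,\dots,m$, let $\ell_r=\lceil c\Lambda^{2r}\rceil$. Then $\ell_0=c$, $\ell_m=L$, and
$$c\Lambda^{2r}\le\ell_r\le(1+\Lambda^{-2})c\Lambda^{2r}.\tag{4}$$
Let $S$ be the probability simplex on $\{0,\dots,m\}$. For $\pi\in S$, let $p_\pi$ give probability $\pi_r$ to the label set $[\ell_r]$. Predicting the most likely of these sets gives
$$F^*(p_\pi)\ge J^*(p_\pi)\ge\max_r\pi_r.\tag{5}$$
We separate the sizes $\ell_r$ by the values $w_r=c\Lambda^{2r-1}$, $r\in[m]$, and set $w_0=-\infty$ and $w_{m+1}=+\infty$.

**Step 2: a continuous family of near-minimizers.** The function $R^*(p)=\inf_uR_p(u)$ is upper semicontinuous, being an infimum of linear functions. If $p^t\to p$, then $p^t\ge(1-\eta_t)p$ coordinatewise for some $\eta_t\to0$. Since $\Psi\ge0$,
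$$R_{p^t}(u)\ge(1-\eta_t)R_p(u)\quad\text{for all }u.\tag{6}$$
Thus $R^*$ is also lower semicontinuous. Finite convex functions are continuous, so $\mathcal E_p(u)$ is jointly continuous in $(p,u)$.

**Lemma 1.** *For every $\delta>0$ there is a continuous map $\sigma:S\to\mathbb R^n$ such that, for every $\pi\in S$, we have $\mathcal E_{p_\pi}(\sigma(\pi))<\delta$, and no head has $m+2$ equal scores at $\sigma(\pi)$.*

*Proof.* The open sets $\{\pi:\mathcal E_{p_\pi}(u)<\delta\}$, indexed by $u\in\mathbb R^n$, cover $S$. Triangulate $S$ so finely that the closed star of each vertex $v$ lies in one of these sets, say the one indexed by $u_v$. By compactness and joint continuity, this remains true after small changes to the points $u_v$.

Define $\sigma$ by linear interpolation of the $u_v$. Each $\sigma(\pi)$ is a convex combination of points whose excess risk at $p_\pi$ is below $\delta$. Convexity of the loss gives the first assertion.

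Fix a head and distinct labels $i_0,\dots,i_{m+1}$. The affine map
$$G(u)=\big(s_{i_l}(u)-s_{i_0}(u)\big)_{l=1}^{m+1}$$
is onto $\mathbb R^{m+1}$. For each $m$-dimensional simplex of the triangulation, the determinant of the $m+1$ vectors $G(u_v)$ is therefore a nonzero polynomial in the $u_v$. There are finitely many heads, label tuples and simplices, so an arbitrarily small change makes all these determinants nonzero. Then $G(\sigma(\pi))$ is a convex combination of linearly independent vectors, and it cannot vanish. ∎

**Step 3: one mixture at which all heads fail.** We use the following open-cover form of the Knaster–Kuratowski–Mazurkiewicz theorem [19].

> If relatively open sets $O_0,\dots,O_m$ cover $S$, and $O_r\subseteq\{\pi:\pi_r>0\}$ for every $r$, then the sets have a common point.

(A subordinate partition of unity maps every face of $S$ into itself and is therefore onto $S$. A preimage of the barycenter lies in every $O_r$.)

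Fix $\delta$ and take $\sigma$ from Lemma 1. At the output $\sigma(\pi)$, let $N_j^-(\pi)$ count the scores of head $j$ that are strictly above its threshold, and let $N_j^+(\pi)$ count those at or above it. These integer-valued functions are lower and upper semicontinuous, respectively. Moreover,
$$N_j^-\le|A_j|\le N_j^+\le N_j^-+m+1.\tag{7}$$
These are the only properties of the heads used below. For a head as in Remark 2, with continuous size estimate $f$, they hold with $N^-=\lceil f-\frac12\rceil$ and $N^+=\lfloor f+\frac12\rfloor$.

The sets
$$O_{j,r}=\{\pi\in S:\ \pi_r>0,\ \ N_j^-(\pi)>w_r,\ \ N_j^+(\pi)\le w_{r+1}\}$$
are open. For a fixed $j$ they are pairwise disjoint. Put $O_r=\bigcup_jO_{j,r}$. Each point lies in at most $m$ of the $m+1$ sets $O_r$, so these sets have no common point. By the covering theorem they do not cover $S$. Choose $\pi$ outside all of them.

**Step 4: the scores at this mixture.** Fix a head, let $A$ be its prediction at $\sigma(\pi)$, and write $N=|A|$. If $N=0$, both metrics vanish. Otherwise,
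$$J_{p_\pi}(A)\le\sum_{e=0}^m\pi_e\min\{\ell_e/N,\ N/\ell_e\}.\tag{8}$$
Let $r$ satisfy $w_r<N_j^-\le w_{r+1}$, and put $\rho=(1+\Lambda^{-2})/(1-\tau)$. Since $\pi\notin O_{j,r}$, there are two cases.

1. $N_j^+>w_{r+1}$. Then $r<m$, and (7) gives $|N-w_{r+1}|\le m+1\le\tau w_{r+1}$. By (4),
$$\ell_e/N\le\rho\Lambda^{-2(r-e)-1}\quad(e\le r),\qquad N/\ell_e\le\rho\Lambda^{-2(e-r)+1}\quad(e>r).$$

2. $N_j^+\le w_{r+1}$ and $\pi_r=0$. Then $w_r<N\le w_{r+1}$, and
$$\ell_e/N\le\rho\Lambda^{-2(r-e)+1}\quad(e<r),\qquad N/\ell_e\le\Lambda^{-2(e-r)+1}\quad(e>r).$$

In either case, each positive odd power of $1/\Lambda$ occurs at most twice in the resulting bound on (8). Hence
$$J_{p_\pi}(A)\le\kappa_c\max_e\pi_e,\qquad\kappa_c=\frac{2(1+\Lambda^{-2})}{(1-\tau)(1-\Lambda^{-2})\Lambda}.$$
By (5) and $F\le2J$, every head satisfies
$$J_{p_\pi}(A)\le\kappa_cJ^*(p_\pi),\qquad F_{p_\pi}(A)\le2\kappa_cF^*(p_\pi).\tag{9}$$

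**Step 5: a single distribution.** Apply Steps 2–4 with $\delta=1/t$, obtaining distributions $p^t$ and outputs $u_t$. Pass to a subsequence on which $p^t$ converges to some $p$ and each prediction $A_j(u_t)$ is constant. By continuity, (9) holds at $p$. By (6),
$$R_p(u_t)\le\frac{R^*(p^t)+1/t}{1-\eta_t}\longrightarrow R^*(p).$$
Thus $\mathcal E_p(u_t)\to0$.

**Step 6: the constants.** Let $\kappa$ be the smallest $\kappa_c$ among the permitted choices of $c$. For $c=m+1$ we have $\tau=1/\Lambda\le1/\sqrt{32}$, so
$$\kappa\le\frac{2\sqrt2}{\lambda}\cdot\frac{33}{31}\cdot\frac1{1-1/\sqrt{32}}<\frac4\lambda.$$
Also $\kappa\ge2/\lambda$, because $\Lambda\le\lambda$.

Now let $\lambda\to\infty$. If $m\le\sqrt\lambda$, take $c=1$. Then $\Lambda=\lambda$ and $\tau\le2/\sqrt\lambda$. If $m>\sqrt\lambda$, take $c=m+1$. Then $\Lambda=\lambda(m+1)^{-1/(2m)}=(1-o(1))\lambda$ and $\tau=1/\Lambda$. In both cases $\lambda\kappa_c\to2$, uniformly in $m$. ∎

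## Appendix B. Proof of Theorem 2

Recall that $\gamma=4/(\lambda+10)<1/2$ and $b_j=2\lambda^{2j-1}$. Put $\beta=\gamma(1-\gamma)$. Direct calculation gives
$$\beta=\frac{4(\lambda+6)}{(\lambda+10)^2}>\frac4{\lambda+17}.\tag{10}$$

**Lemma 2.** *Let $V=F^*(p)$. Suppose that $A_1,\dots,A_m$ satisfy*
$$\{i:b_jq_i(b_j)\ge\gamma V\}\subseteq A_j\subseteq\{i:b_jq_i(b_j)\ge\beta V\}.\tag{11}$$
*Then $\max_jF_p(A_j)\ge\beta V$.*

*Proof.* Suppose that $F_p(A_j)<\beta V$ for all $j$, and write $N_j=|A_j|$. If $N_j\ge b_j$, then (1) and (11) give $q_i(N_j)\ge\beta V/N_j$ for every $i\in A_j$, which contradicts the supposition. Hence
$$N_j<b_j,\qquad\sum_{i\in A_j}q_i(b_j)\le F_p(A_j)<\beta V.\tag{12}$$

Let $A^*$ be an optimal set and $a=|A^*|\ge1$. Define a random variable $y\in[L]$ by
$$\Pr(y=k)=\mathbb E_{Y\sim p}\big[F(A^*,Y)\,\mathbb 1[|Y|=k]\big]/V.$$
Then, for every $b>0$,
$$\sum_{i\in A^*}q_i(b)=V\,\mathbb E\frac{a+y}{b+y}.\tag{13}$$
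We show that a failing head below $a$ forces $a+y$ to be large, while a failing head above $a$ forces it to be small.

*Claim 1. Suppose that $b=b_j<a$, and that $y_0>0$ satisfies $\mathbb E\frac1{b+y}\ge\frac1{b+y_0}$. Then $a+y_0>2\lambda^{2j}$.*

Every label outside $A_j$ has $q_i(b)<\gamma V/b$. Since $\frac{a+y}{b+y}=1+\frac{a-b}{b+y}$, equations (12) and (13) give
$$\frac{a+y_0}{b+y_0}\le\mathbb E\frac{a+y}{b+y}<\gamma\Big(1+\frac ab\Big).$$
Put $\xi=b/(b+y_0)$ and $\zeta=b/(b+a)<1/2$. The inequality between the outer terms is equivalent to $\zeta+\xi(1-2\zeta)<\gamma$. Thus $\zeta<\gamma$, and
$$\gamma>(1-2\gamma)(\xi+\zeta)\ge(1-2\gamma)\frac{4b}{2b+a+y_0}.$$
Rearranging gives $a+y_0>(4/\gamma-10)b=\lambda b=2\lambda^{2j}$.

*Claim 2. Suppose that $a\le b=b_j$, and write $N=N_j$. Then $N>a$. If $y_0\ge1$ is defined by $\frac1{N+y_0}=\mathbb E\frac1{N+y}$, then $a+y_0<2\lambda^{2j-2}$.*

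By (1) and (11),
$$q_i(k)<\gamma V/k\quad\text{for }i\notin A_j\text{ and }0<k\le b.\tag{14}$$
If $N\le a$, then
$$F_p(A_j)\ge\sum_{i\in A_j\cap A^*}q_i(a)\ge(1-\gamma)V\ge\beta V,$$
a contradiction. So $a<N<b$. Put
$$h=\mathbb E\frac{a+y}{N+y}=\frac{a+y_0}{N+y_0}\ge\frac aN.$$
By (13) and (14), the labels of $A_j\cap A^*$ contribute at least $Vh-a\gamma V/N\ge(1-\gamma)Vh$ to $F_p(A_j)$. There are at least $N-a$ other labels in $A_j$, and each contributes $q_i(N)\ge q_i(b)\ge\beta V/b$. Dividing $F_p(A_j)<\beta V$ by $(1-\gamma)V$ yields
$$\gamma>h+\frac{\gamma(N-a)}b.$$
In particular $h<\gamma$, so
$$N-a=\frac{(1-h)(a+y_0)}h\ge\frac{(1-\gamma)(a+y_0)}h.$$
The arithmetic–geometric mean inequality now gives $\gamma>2\sqrt{\gamma(1-\gamma)(a+y_0)/b}$. Therefore
$$a+y_0<\frac{\gamma b}{4(1-\gamma)}=\frac b{\lambda+6}<2\lambda^{2j-2}.$$

It remains to locate $a$ among the $b_j$.

- If $a\le b_1$, Claim 2 gives $a+y_0<2$. This is impossible, because $a,y_0\ge1$.
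- If $a>b_m$, Claim 1 with $y_0=L$ gives $a+L>2L$. This is also impossible.
- Otherwise $b_{j-1}<a\le b_j$ for some $j\ge2$. Take $N$ and $y_0$ from Claim 2 for head $j$, and let $b=b_{j-1}<N$. With $w=1/(N+y)$, we have $\frac1{b+y}=\frac w{1-(N-b)w}$, which is convex in $w$ on the relevant range. Jensen's inequality gives $\mathbb E\frac1{b+y}\ge\frac1{b+y_0}$. Claim 1 for head $j-1$ then gives $a+y_0>2\lambda^{2j-2}$, contradicting Claim 2. ∎

**The score vector.** Let $\Phi(Y)$ have the coordinates $2\cdot\mathbb 1[i\in Y]/(b+|Y|)$, for $i\in[L]$ and $b\in[L]\cup\{b_1,\dots,b_m\}$. Then $z_p=\mathbb E_{Y\sim p}\Phi(Y)$ lists the numbers $q_i(b)$, and the vectors $z_p$ form a compact set $C$. The function
$$V(z)=\max_{A\ne\emptyset}\sum_{i\in A}z_{i,|A|}$$
is continuous. It satisfies $V(z_p)=F^*(p)\ge2/(L+1)$, as one sees by predicting $[L]$.

Let $\chi$ equal $0$ on $(-\infty,\beta]$, equal $1$ on $[\gamma,\infty)$, and be linear in between. Define the continuous map $\sigma:C\to\mathbb R^L$ by
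$$\sigma_i(z)=\sum_{j=1}^m\chi\big(b_jz_{i,b_j}/V(z)\big).$$
At $z=z_p$, the summands are nondecreasing in $j$ by (1). Thus $b_jq_i(b_j)\ge\gamma F^*(p)$ implies $\sigma_i(z_p)\ge m-j+1$, and $b_jq_i(b_j)<\beta F^*(p)$ implies $\sigma_i(z_p)\le m-j$. Consequently, whenever $\|s-\sigma(z_p)\|_\infty<1/2$, the sets
$$A_j=\{i:s_i>m-j+\tfrac12\}$$
satisfy (11).

**The convex loss.** Choose a smooth, compactly supported map $\tilde\sigma$ with $\|\tilde\sigma-\sigma\|_\infty\le1/4$ on $C$. Let $H$ bound the operator norms of the Hessians of its coordinates, and put $M=1+LH/2$. On outputs $u=(s,z)$, define
$$\Psi(u,Y)=M\|z-\Phi(Y)\|^2+\sum_{i=1}^L|s_i-\tilde\sigma_i(z)|.$$
For each $i$, the function $|s_i-\tilde\sigma_i(z)|+\frac H2\|z\|^2$ is the maximum of the two convex functions $\pm(s_i-\tilde\sigma_i(z))+\frac H2\|z\|^2$. Hence $\Psi$ is convex. Its excess risk is
$$\mathcal E_p(s,z)=M\|z-z_p\|^2+\|s-\tilde\sigma(z)\|_1.$$

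As the excess risk tends to zero, $z\to z_p$ and $s\to\tilde\sigma(z_p)$. Eventually the sets $A_j$ satisfy (11), and by Lemma 2 one of them has $F_p(A_j)\ge\beta F^*(p)$.

Let the gate choose the head that maximizes $\sum_{i\in A_j}z_{i,|A_j|}$, with value $0$ for an empty set. This sum differs from $F_p(A_j)$ by at most $L\|z-z_p\|_\infty$. Since (10) is strict, the decoder guarantees $4/(\lambda+17)$ for $F$. The guarantee for $J$ follows from $J_p\ge F_p/2$ and $F^*\ge J^*$. ∎

## Appendix C. Proof of Theorem 3

**The loss (2).** Let $r=\lceil L/2\rceil-1$. Give probability $1/2$ to $\{1\}$, and probability $1/(2r)$ to each of $\{2\},\dots,\{r+1\}$. Writing $p_i$ for the probability of $\{i\}$, the risk is
$$\sum_{i=1}^L\Big[p_i(1-d_i)_++\frac{1-p_i}{L-1}(1+d_i)_+\Big].$$
For $i\le r+1$ we have $p_i>1/L$, so the $i$th term is minimized only at $d_i=1$. For the other labels, all minimizers have $d_i\le-1$. Every minimizer therefore predicts $[r+1]$, with score $2/(r+2)<4/L$. Predicting $\{1\}$ scores $1/2$, so the guarantee is at most $8/L$.

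**The loss (3).** The loss is convex. It is nonnegative because $\|e(A)\|\le1$ for all $A$. Put
$$k=\sqrt L,\qquad\bar e=\mathbb E_{Y\sim p}e(Y),\qquad\mu=\max_A\langle e(A),\bar e\rangle>0.$$
If $v'$ is the point of $K$ nearest to $v$, the excess risk is at least
$$\big(\mu-\langle v',\bar e\rangle\big)+\|v-v'\|.$$
As it tends to zero, $v$ approaches the face of $K$ spanned by the maximizing vertices.

The inequality $\langle e(A),\bar e\rangle\le\mu$ is equivalent to $\sum_{i\in A}(\bar e_i-\mu)\le k\mu$, with the same cases of equality. So the maximizers are exactly the sets between $\{i:\bar e_i>\mu\}$ and $\{i:\bar e_i\ge\mu\}$. On the face they span, $v_i\ge2\theta_0$ when $\bar e_i>\mu$, and $v_i=0$ when $\bar e_i<\mu$. For small enough excess risk, the prediction $\{i:d_i>0\}=\{i:v_i>\theta_0\}$ is therefore a maximizer.

For nonempty sets with $|A|=a$ and $|Y|=y$,
$$F(A,Y)=2\,G(a,y)\,\langle e(A),e(Y)\rangle,\qquad G(a,y)=k+\frac{L+ay}{a+y}.$$
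The function $G$ is monotone in each variable when the other is fixed. Its extremes on $[1,L]^2$ are thus at the corners:
$$G_{\min}=k+\frac{2L}{L+1},\qquad G_{\max}=k+\frac{L+1}2.$$
A maximizer $A$ has $F_p(A)\ge2G_{\min}\mu$, while $F^*(p)\le2G_{\max}\mu$. Finally, $G_{\min}/G_{\max}=2\sqrt L/(L+1)$. ∎

## Appendix D. Proof of Theorem 4

**The grid loses at most a factor $\lambda$.** Fix $p$ and an optimal set $A^*$ of size $a$. Choose $j$ with $\lambda^{2j-2}\le a\le\lambda^{2j}$, and write $k=k_j\le L$.

If $a\ge k$, take the $k$ labels of $A^*$ with the largest values $q_i(k)$. By (1), their score is at least $(k/a)F^*(p)\ge F^*(p)/\lambda$.

If $a<k$, enlarge $A^*$ to size $k$. Since $|Y|\ge1$, $k\le\lambda a+1$ and $\lambda\ge2$, the resulting score is at least
$$\frac{a+1}{k+1}F^*(p)\ge\frac{a+1}{\lambda a+2}F^*(p)\ge\frac{F^*(p)}\lambda.$$

**From estimation error to F1.** Let $\bar u_t=\mathbb E_{Y\sim p_t}\varphi(Y)$ and $Z_t=u_t-\bar u_t$. For $|A|=k_j$,
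$$F_{p_t}(A)=\langle\bar u_t^j,\mathbf 1_A\rangle/\sqrt{k_j}.$$
The algorithm's estimate of this quantity has error at most $\|Z_t\|$. It maximizes the estimate over all $j$ and all sets of size $k_j$, so
$$F_{p_t}(\hat Y_t)\ge F^*(p_t)/\lambda-2\|Z_t\|.\tag{15}$$

**The estimation error.** Since $\lambda\ge2$, we have $k_{j+1}\ge2k_j$. For $|Y|=y$, it follows that
$$\|\varphi(Y)\|^2=\sum_j\frac{4k_jy}{(k_j+y)^2}\le\sum_j\min\Big\{1,\frac{4k_j}y,\frac{4y}{k_j}\Big\}\le8,$$
because the terms on each side of $y$ sum to at most $1+1+1+\frac12+\frac14+\dots=4$.

We now use the standard potential argument for online least squares [22]. Let $E_t=u_t-\varphi(Y_t)$ and $B_t=U^\top x_t-\bar u_t$. The update gives
$$\|W_{t+1}-U\|_{\rm Fro}^2\le\|W_t-U\|_{\rm Fro}^2-2\eta\langle E_t,Z_t-B_t\rangle+\eta^2\|E_t\|^2.$$
Conditionally on the past, $x_t$ and $p_t$, the mean of $E_t$ is $Z_t$, and the mean of $\|E_t\|^2$ is at most $\|Z_t\|^2+8$. Also $2\langle Z_t,Z_t-B_t\rangle\ge\|Z_t\|^2-\|B_t\|^2$. Taking expectations and summing,
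$$\eta(1-\eta)\sum_{t=1}^T\mathbb E\|Z_t\|^2\le\|U\|_{\rm Fro}^2+\eta T\varepsilon(U)+8\eta^2T.$$
With $\eta=1/\sqrt T\le1/2$, this yields
$$\frac1T\sum_{t=1}^T\mathbb E\|Z_t\|^2\le2\Big(\frac{\|U\|_{\rm Fro}^2+8}{\sqrt T}+\varepsilon(U)\Big).$$
Average (15), apply the Cauchy–Schwarz inequality, and use $2\sqrt2<3$. ∎
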